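# Benefits of Permutation-Equivariance in Auctions from a Single Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

An auction learned from data is judged by its revenue and by its ex-post regret, the amount that bidders could gain by lying. Qin, He, Shi, Huang and Tao proved that, for additive and symmetrically distributed valuations, averaging a mechanism over permutations preserves its expected revenue and lowers its expected regret by an explicit nonnegative gap. We give a short proof of their theorem. Revenue, truthful utility and the utility of a misreport are values of one scalar function, on which orbit averaging acts as a plain average. The theorem follows from this identity by three substitutions. The proof treats bidder-symmetry, item-symmetry and their combination together, and it applies unchanged to unit-demand and combinatorial valuations.

## 1 Introduction

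A seller with several items and several bidders wants a rule that earns a high revenue and gives nobody a reason to misreport. Myerson [8] found the optimal rule for one item. For more items, Dütting *et al.* [4] proposed learning the rule with a neural network. A learned rule is usually only approximately truthful, and its error is measured by the *ex-post regret*.

We consider additive valuations whose distribution does not change when the bidders, the items, or both are relabeled. In this setting, the main theorem of Qin *et al.* [9, Theorems 3.1 and 3.4] compares a mechanism with its permutation-equivariant *orbit average*. The expected revenues agree, and the expected regret drops by the mean of a *regret gap*. Their proof makes three calculations, for revenue, truthful utility and best-response utility. Each is done once for bidders and again for items, and a composition lemma handles the joint case.

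We prove the same theorem with one calculation, using two observations. **(1)** Revenue is a utility, up to sign: a bidder who values everything at zero has utility equal to minus her payment. We therefore let the values $w$ and the misreports $b$ vary independently of the instance $z$. All three quantities can then be read off one function $U(w,b,z)$. **(2)** If $w$ and $b$ are relabeled along with $z$, the corresponding function of the averaged mechanism is

$$\bar U(w,b,z)=\mathbb E_\sigma\, U(\sigma w,\sigma b,\sigma z),$$

where $\sigma$ is a random relabeling. This identity involves neither a maximum nor the valuation distribution, and the theorem follows from it by substitution. The complete proof is Appendix A.2, and it uses no outside result.

The identity also gives the covering-number theorem of [9]. It further extends the main theorem to unit-demand and combinatorial auctions, which [9] lists as future work.

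**Related works.** Symmetrizing an auction by random relabeling is an old idea, found in Maskin and Riley [7]. Daskalakis and Weinberg [2, Theorem 2] show that it preserves revenue and exact or $\epsilon$-approximate incentive compatibility, also under demand constraints. In learning theory, Chen *et al.* [1], Lyle *et al.* [6], and Elesedy and Zaidi [5] study group averaging through Rao–Blackwellization, Jensen's inequality and orthogonal projection, respectively.

Apart from [9], the closest arguments go through convexity. Rahme *et al.* [10, Appendix B] verify that every relabeled copy of an optimal auction is admissible and optimal, and then take a convex combination. Duan *et al.* [3, Theorem 4.6] prove an analogue of the regret inequality for correlated equilibria from a convexity lemma. To reach the present theorem that way, one shows that relabeling preserves expected revenue and expected regret, the latter by changing variables inside a maximum. One then proves that regret is convex, and treats truthful utility separately to identify the gap. Our identity replaces these separate verifications, and the best response serves only as an upper bound. The elementary fact behind both routes is that averaging preserves inequalities. What we contribute is the reduction of the whole theorem to one identity.

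## 2 Notations and Preliminaries

**Auction.** There are $n$ bidders and $m$ items. An *instance* $z=(v,x,y)$ consists of a matrix $v\in\mathcal V^{n\times m}$ with rows $v_i$, bidder-contexts $x\in\mathcal X^n$ and item-contexts $y\in\mathcal Y^m$. Here $\mathcal V\subset\mathbb R_{\ge0}$.

A mechanism $(g,p)$ reads the matrix in $z$ as the bids. It gives item $j$ to bidder $i$ with probability $g_{ij}(z)$ and charges her $p_i(z)$. If her values are $w_i\in\mathbb R^m$, her utility is

$$u_i(w_i,z)=\sum_{j}w_{ij}\,g_{ij}(z)-p_i(z).$$

The mechanism is *feasible* if $\sum_i g_{ij}(z)\le1$ for all $j,z$. It is *individually rational* if $u_i(v_i,z)\ge0$ for all $i,z$.

**Revenue and ex-post regret.** For $b\in\mathcal V^{n\times m}$, let $z[i,b]=((b_i,v_{-i}),x,y)$ be the instance in which row $i$ of $v$ is replaced by row $i$ of $b$. The ex-post regret of bidder $i$ is

$$reg_i(z)=\sup_b u_i(v_i,z[i,b])-u_i(v_i,z).$$

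The revenue, the total truthful utility and the total best-response utility are

$$P(z)=\sum_i p_i(z),\qquad T(z)=\sum_i u_i(v_i,z),\qquad B(z)=\sup_b\sum_i u_i(v_i,z[i,b]).$$

The $i$-th term of the last sum depends on $b$ only through row $i$, so $\sum_i reg_i=B-T$. The suprema need not be attained.

The instance $z$ is random. We take $P$, $T$ and $B$ to be integrable for both mechanisms being compared, as the proof in [9] implicitly does (see also Remark A.1).

**Orbit averaging.** A *relabeling* $\sigma=(\pi,\tau)\in S_n\times S_m$ renames bidder $i$ as $\pi(i)$ and item $j$ as $\tau(j)$. It acts on $n\times m$ matrices $a$ and on contexts by

$$(\sigma a)_{\pi(i)\tau(j)}=a_{ij},\qquad(\sigma x)_{\pi(i)}=x_i,\qquad(\sigma y)_{\tau(j)}=y_j.$$

We put $\sigma z=(\sigma v,\sigma x,\sigma y)$. Payment vectors are relabeled like $x$.

Let $\sigma$ be a random relabeling, independent of $z$, and let $\mathbb E_\sigma$ denote the finite weighted average over its values. The *averaged mechanism* $\mathcal Q(g,p)=(\bar g,\bar p)$ relabels the instance, runs $(g,p)$, and restores the names:

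$$\bar g_{ij}(z)=\mathbb E_\sigma\, g_{\pi(i)\tau(j)}(\sigma z),\qquad \bar p_i(z)=\mathbb E_\sigma\, p_{\pi(i)}(\sigma z).\tag{1}$$

A bar always marks a quantity computed from $(\bar g,\bar p)$. Taking $\sigma$ uniform on $S_n\times\{\mathrm{id}\}$, on $\{\mathrm{id}\}\times S_m$, or on $S_n\times S_m$ gives the bidder averaging $\mathcal Q_1$, the item averaging $\mathcal Q_2$, or the joint averaging $\mathcal Q_3$ of [9].

The following standard facts explain why one averages. They are not needed to prove the theorems.

**Proposition 2.1.** *Averaging preserves feasibility and individual rationality. If $\sigma$ is uniform on a subgroup $G$, then $\mathcal Q$ is a projection onto the $G$-equivariant mechanisms, namely those with $g(\rho z)=\rho g(z)$ and $p(\rho z)=\rho p(z)$ for all $\rho\in G$.*

**Hypothesis complexity.** For $\mathbb R^n$-valued functions on a common domain, put

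$$l_{\infty,1}(f,f')=\sup_t\sum_i|f_i(t)-f_i'(t)|.$$

Let $\mathcal N_{\infty,1}(\mathcal F,r)$ be the least number of $l_{\infty,1}$-balls of radius $r$ needed to cover a class $\mathcal F$. Following [9], we view a payment rule as a function of $t=z$, and a utility as the function of $t=(b,z)$ with coordinates $u_i(v_i,z[i,b])$.

## 3 Theoretical Results

Section 3.1 states the main theorem, and Section 3.2 treats covering numbers. The proofs are in Appendix A.

### 3.1 Benefits for Revenue and Ex-Post Regret

The *regret gap* of [9] is the difference of the best-response utilities,

$$\Delta(z)=B(z)-\bar B(z).$$

**Theorem 3.1 (Benefits for revenue and ex-post regret).** *Suppose that $\sigma z$ has the same distribution as $z$. Then, for every mechanism $(g,p)$,*

$$\mathbb E\Big[\sum_i\bar p_i(z)\Big]=\mathbb E\Big[\sum_i p_i(z)\Big],\tag{2}$$

$$\mathbb E\Big[\sum_i reg_i(z)\Big]-\mathbb E\Big[\sum_i\overline{reg}_i(z)\Big]=\mathbb E\big[\Delta(z)\big]\ge0.\tag{3}$$

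*In particular, (2) and (3) hold for $\mathcal Q_1$, $\mathcal Q_2$ or $\mathcal Q_3$ when the distribution of $z$ is invariant under permutations of the bidders, the items, or both, respectively.*

The last sentence is Theorems 3.1 and 3.4 of [9]. Intuitively, a bidder in the averaged auction is playing the original auction under a random name. Truthful play gives the same totals on average, and no lie can earn her more than the best lie available under that name.

**Remark 3.2.** The law of $\sigma$ need not be uniform, and its support need not be a group. For a symmetric distribution, (2) and (3) therefore hold for an average over any list of relabelings, although such an average need not be equivariant.

The theorem does not depend on additivity either. In a *combinatorial auction*, index the columns by bundles $S\subset[m]$. Let $v_{iS}$ be the value of $S$ to bidder $i$, and let $g_{iS}$ be the probability that she receives exactly $S$. Valuations and bids range over a set of rows that is closed under item permutations, where $\tau$ sends column $S$ to column $\tau(S)$. Unit-demand valuations form one such set.

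**Corollary 3.3 (Combinatorial valuations).** *Theorem 3.1 holds for combinatorial auctions, including unit-demand auctions.*

### 3.2 Benefits for Generalization

Fix a class of mechanisms with payment rules $\mathcal P$ and utilities $\mathcal U$. Let $\mathcal{QP}$ and $\mathcal{QU}$ be the payment rules and utilities of the averaged mechanisms.

**Theorem 3.4 (Covering numbers).** *For every law of $\sigma$ and every $r>0$,*

$$\mathcal N_{\infty,1}(\mathcal{QP},r)\le\mathcal N_{\infty,1}(\mathcal P,r)\quad\text{and}\quad\mathcal N_{\infty,1}(\mathcal{QU},r)\le\mathcal N_{\infty,1}(\mathcal U,r).$$

This contains Theorem 3.5 of [9]. The sample-complexity bound in [9, Corollary 3.7] is a general bound that does not involve averaging. It increases with these two covering numbers, so averaging never makes it worse.

## 4 An Example

Take one item and two bidders whose values are independent and uniform on $[0,1]$. On bids $(b_1,b_2)$, let $g_i=b_i/2$, $p_1=b_1^2/2$ and $p_2=0$. Bidder 1 does best by halving her value, and bidder 2 by bidding $1$. Bidder averaging gives $\bar g_i=b_i/2$ and $\bar p_i=b_i^2/4$, under which truthful bidding is optimal.

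| | Original | Mean | Averaged | Mean |
|---|---|---|---|---|
| Revenue | $v_1^2/2$ | $1/6$ | $(v_1^2+v_2^2)/4$ | $1/6$ |
| Truthful utility | $v_2^2/2$ | $1/6$ | $(v_1^2+v_2^2)/4$ | $1/6$ |
| Best-response utility | $v_1^2/8+v_2/2$ | $7/24$ | $(v_1^2+v_2^2)/4$ | $1/6$ |

The expected regret falls from $1/8$ to $0$. At $v=(1,0)$ we have $\Delta=-1/8$, so the gap is nonnegative only in expectation. The inequality in (3) can also be an equality for a non-equivariant mechanism, such as the one that always gives the item to bidder 1 for free.

## 5 Conclusion and future works

The benefits of orbit averaging for revenue, regret and covering numbers all come from one formula for the utility of the averaged mechanism. The formula needs neither additive valuations nor an average over a whole group. It does not say how large the expected regret gap is, and estimating that gap for trained networks is a natural next question.

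## Appendix A Proofs

### A.1 Proofs about Orbit Averaging

*Proof of Proposition 2.1.* If $(g,p)$ is feasible, then $\sum_i\bar g_{ij}(z)=\mathbb E_\sigma\sum_i g_{\pi(i)\tau(j)}(\sigma z)\le1$. If it is individually rational, then

$$\bar p_i(z)=\mathbb E_\sigma\, p_{\pi(i)}(\sigma z)\le\mathbb E_\sigma\sum_j v_{ij}\,g_{\pi(i)\tau(j)}(\sigma z)=\sum_j v_{ij}\,\bar g_{ij}(z).$$

For $f\in\{g,p\}$, definition (1) reads $\bar f(z)=\mathbb E_\sigma\,\sigma^{-1}f(\sigma z)$. Let $\sigma$ be uniform on $G$ and let $\rho\in G$. Then $\sigma\rho$ is also uniform on $G$, so $\bar f(\rho z)=\rho\,\mathbb E_\sigma(\sigma\rho)^{-1}f(\sigma\rho z)=\rho\bar f(z)$. If $f$ is already equivariant, every term of the average equals $f(z)$. ∎

### A.2 Proof of Theorem 3.1

For $w\in\mathbb R^{n\times m}$ and $b\in\mathcal V^{n\times m}$, put $U_i(w,b,z)=u_i(w_i,z[i,b])$ and $U=\sum_iU_i$. Since $z[i,v]=z$,

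$$P(z)=-U(0,v,z),\qquad T(z)=U(v,v,z),\qquad B(z)=\sup_bU(v,b,z).$$

**Step 1: the identity.** By the definition of relabeling, $w_{ij}=(\sigma w)_{\pi(i)\tau(j)}$ and $\sigma(z[i,b])=(\sigma z)[\pi(i),\sigma b]$. Hence (1) gives

$$\bar U_i(w,b,z)=\mathbb E_\sigma\Big[\sum_j w_{ij}\,g_{\pi(i)\tau(j)}\big(\sigma(z[i,b])\big)-p_{\pi(i)}\big(\sigma(z[i,b])\big)\Big]=\mathbb E_\sigma\,U_{\pi(i)}(\sigma w,\sigma b,\sigma z).\tag{4}$$

Summing over $i$ yields $\bar U(w,b,z)=\mathbb E_\sigma\,U(\sigma w,\sigma b,\sigma z)$.

**Step 2: three substitutions.** Put $(w,b)=(0,v)$, $(v,v)$ and $(v,b)$ in turn. Since $\sigma v$ is the valuation matrix of $\sigma z$ and $\sigma b$ is an admissible bid matrix,

$$\bar P(z)=\mathbb E_\sigma P(\sigma z),\qquad \bar T(z)=\mathbb E_\sigma T(\sigma z),\qquad \bar U(v,b,z)\le\mathbb E_\sigma B(\sigma z).\tag{5}$$

The last bound does not depend on $b$, so it also bounds $\bar B(z)$. Now take expectations over $z$. Because $\sigma z$ is distributed as $z$,

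$$\mathbb E\bar P=\mathbb EP,\qquad\mathbb E\bar T=\mathbb ET,\qquad\mathbb E\bar B\le\mathbb EB.$$

The first relation is (2). The other two give $\mathbb E[B-T]-\mathbb E[\bar B-\bar T]=\mathbb E[B-\bar B]\ge0$, which is (3). ∎

**Remark A.1.** For $\mathcal Q_1$, $\mathcal Q_2$ and $\mathcal Q_3$, it is enough that the quantities appearing in (2) and (3) be integrable, even if $T$ is not. Write $R=B-T$. By (5), $\bar R(z)\le\mathbb E_\sigma R(\sigma z)$, so $\mathbb E\bar R\le\mathbb ER$. The function $D=T-\bar T=\Delta-R+\bar R$ is integrable, and $\mathbb E_\sigma D(\sigma z)=0$ because the group average $\bar T$ is invariant. Hence $\mathbb ED=0$, which is the equality in (3).

### A.3 Proof of Corollary 3.3

With columns indexed by bundles, expected utility is still $\sum_S w_{iS}\,g_{iS}(z)-p_i(z)$. Formula (1), with $S$ in place of $j$, still describes the mechanism that draws $\sigma$, runs $(g,p)$ on $\sigma z$, and restores the names. The only facts about columns and bids used in Appendix A.2 are that $\tau$ permutes the columns and that $\sigma b$ is admissible whenever $b$ is. Both hold here, so that proof applies with $j$ ranging over bundles. ∎

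### A.4 Proof of Theorem 3.4

We use the contraction argument of [9], whose four cases become one. Let $\sigma t$ denote $\sigma z$ for payments and $(\sigma b,\sigma z)$ for utilities. Both kinds of function are averaged by the rule $\bar f_i(t)=\mathbb E_\sigma f_{\pi(i)}(\sigma t)$: payments by (1), and utilities by (4) with $w=v$. For any functions $f,f'$, this rule gives

$$\sum_i|\bar f_i(t)-\bar f_i'(t)|\le\mathbb E_\sigma\sum_i|f_{\pi(i)}(\sigma t)-f'_{\pi(i)}(\sigma t)|\le l_{\infty,1}(f,f').$$

Thus averaging the centers of an $r$-cover of a class produces an $r$-cover of the averaged class. ∎
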